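# Diagonal Plus Low-Rank Fittings with the Optimal Rank–Accuracy Trade-Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a positive definite matrix can be approximated, in condition number, by a diagonal matrix plus a matrix of low rank. This is factor analysis for a covariance, and preconditioner design for a Hessian. The problem is nonconvex, and no polynomial time method with a bounded approximation ratio appears to be known. We show that a convex criterion on the group of positive diagonal matrices yields a model with $k$ factors that is within a ratio $(k+1)/(k+1-r)$ of the best model with $r\le k$ factors. No assumption on the matrix is needed. Under the Unique Games Conjecture, this trade-off is optimal for every constant $k/r>1$. For low-rank corrections of both signs, we find the threshold for bounded ratios under the Small Set Expansion Hypothesis. The fit can be computed from matrix-vector products, with a nearly optimal dependence of their number on the ranks.

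**Index Terms:** Factor analysis, preconditioning, low-rank approximation, matrix-vector product, hardness of approximation.

## I. Introduction

Let $H\in\mathbb R^{n\times n}$ be symmetric positive definite. We want to fit it with a member of
$$\mathcal M_{r,s}=\{P=D+UU^T-VV^T\succ0:\ D\succ0\text{ diagonal},\ U\in\mathbb R^{n\times r},\ V\in\mathbb R^{n\times s}\}.$$
The quality of a fit and the best attainable quality are
$$\kappa(H,P)=\frac{\lambda_{\max}(P^{-1}H)}{\lambda_{\min}(P^{-1}H)},\qquad \kappa_{r,s}=\inf_{P\in\mathcal M_{r,s}}\kappa(H,P).\tag{1}$$

When $H$ is a covariance, $\mathcal M_{r,0}$ is the set of models with $r$ factors, and $\kappa$ measures the worst multiplicative distortion of the variances of linear statistics. When $H$ is a Hessian, $\kappa$ governs gradient methods preconditioned by $P^{-1}$. There $U$ removes large eigenvalues and $V$ removes small ones. For example, the low-rank preconditioners of [1] lie in $\mathcal M_{r,r}$.

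Existing results cover the following cases.

1. Exact minimum rank factor analysis is NP-hard, and is solvable in polynomial time for constant rank [2]. Trace minimization recovers an exact decomposition when the factors are incoherent [3].
2. Convex relaxations give lower bounds on the rank or the fitting error, and can drive a branch and bound search [4], [5]. They come without an a priori approximation ratio.
3. In the squared Frobenius norm, rank $O(r/\epsilon)$ suffices for an *additive* error $\epsilon\|H\|_F^2$ [6]. Such an error does not control the small eigenvalues, and hence does not control (1).
4. With no low-rank part, a nearly optimal diagonal can be found from $\tilde O(\kappa_{0,0}^{1.5})$ matrix-vector products [7]. With a prescribed diagonal, the Nyström method finds a positive low-rank part [8].

To our knowledge, it has been open whether the two parts can be fitted jointly in polynomial time with a bounded ratio. We answer this question. Suppose that the output may lie in $\mathcal M_{k,l}$, with $k+l<n$, and put
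$$\alpha=\frac r{k+1},\quad \beta=\frac s{l+1},\quad \gamma=1-\alpha-\beta,\quad \Gamma=\frac{(1-\alpha)(1-\beta)}{\gamma^2}.\tag{2}$$

Our first contribution is that one convex minimization achieves $\Gamma\kappa_{r,s}$ whenever $\gamma>0$ (Proposition 3). The second is a method that attains this ratio, up to a factor $e^\epsilon$, with $\tilde O(k+(l+1)\sqrt{\kappa_{r,s}})$ products (Proposition 4). The third is a set of lower bounds (Propositions 6–8). Table I compares the ratios, with UGC and SSEH denoting the Unique Games Conjecture and the Small Set Expansion Hypothesis.

**Table I.** Approximation ratios. The first two rows have $s=l=0$.

| Output rank | Achieved, up to $e^\epsilon$ | NP-hard to achieve |
|---|---|---|
| $k=r$ | $r+1$ | any constant |
| $k=\lfloor\theta r\rfloor$, $\theta>1$ | $\theta/(\theta-1)$ | any smaller constant, under UGC |
| Both signs | $\Gamma$, if $\alpha+\beta<1$ | $2^n$ if $\alpha+\beta>1$, under SSEH |

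Several ingredients have precedents. Convexity under exponential diagonal scaling goes back to [9], and geodesic convexity of condition numbers is studied in [10]. Multiplicative updates that balance a term in $P$ against a term in $P^{-1}$ are analyzed in [1], and Proposition 2 uses such a pairing. For $k=l=0$, our balance condition is a form of the classical one for best conditioned matrices [11]. The expression $(k+1)/(k+1-r)$ also arises in the different problem of column subset selection [12].

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\|A\|$ is the spectral norm. For $x\in\mathbb R^n$, let $X$ be the diagonal matrix with diagonal $x$, and let $B_x=e^{X/2}He^{X/2}$. Replacing $H$ by $B_x$ does not change $\kappa_{r,s}$. Upper bounds count exact real arithmetic operations.

## II. A Convex Criterion for the Fitting Problem

### A. Eliminating the Low-Rank Part

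*Proposition 1:* For $r+s<n$, we have $\kappa_{r,s}=\inf_x\lambda_{r+1}(B_x)/\lambda_{n-s}(B_x)$. Every $x$ gives a $P\in\mathcal M_{r,s}$ with $\kappa(H,P)$ equal to this quotient.

*Proof:* Let $aP\preceq H\preceq bP$ with $P=D+UU^T-VV^T$. As quadratic forms, $H\le bD$ on $\ker U^T$ and $H\ge aD$ on $\ker V^T$. With $e^X=D^{-1}$, the min-max principle gives $\lambda_{r+1}(B_x)\le b$ and $\lambda_{n-s}(B_x)\ge a$.

Conversely, given $x$, let $a=\lambda_{n-s}(B_x)$ and $b=\lambda_{r+1}(B_x)$. Put $\psi(\lambda)=\lambda/\min(b,\max(a,\lambda))$. Then $\psi(B_x)-I$ has at most $r$ positive and $s$ negative eigenvalues. Thus $P=e^{-X/2}\psi(B_x)e^{-X/2}$ lies in $\mathcal M_{r,s}$, and $\kappa(H,P)=b/a$. □

### B. A Balance Inequality

The quotient in Proposition 1 is not convex in $x$. Still, it is nearly optimal if the large and the small eigenvectors load the coordinates in the same way.

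*Proposition 2:* Let $B=B_x$ and $a,b>0$, and let $F_+,F_-\succeq0$ have trace one. Suppose that the range of $F_+$ lies in the spectral subspace of $B$ for $[b,\infty)$, and that of $F_-$ in the one for $(0,a]$. If
$$r\|F_+\|\le\alpha',\qquad s\|F_-\|\le\beta',\qquad w:=\sum_i\min\{(F_+)_{ii},(F_-)_{ii}\}>\alpha'+\beta',$$
then
$$\frac ba\le\frac{(1-\alpha')(1-\beta')}{(w-\alpha'-\beta')^2}\,\kappa_{r,s}.$$

*Proof:* Fix $K>\kappa_{r,s}$, and take $P=D+UU^T-VV^T\in\mathcal M_{r,s}$ with $P\preceq B\preceq KP$. Then $KB^{-1}\succeq(D+UU^T)^{-1}$ and $B\succeq D-VV^T$. If $U^TD^{-1}y=0$, we have $(D+UU^T)^{-1}y=D^{-1}y$. Hence
$$y^TD^{-1}y\le Ky^TB^{-1}y\ \text{ on }\ker(U^TD^{-1}),\qquad y^TDy\le y^TBy\ \text{ on }\ker V^T.\tag{3}$$

First, we restrict $F_\pm$ to these subspaces. Let $\Pi$ be the orthogonal projector onto $\ker(U^TD^{-1}F_+^{1/2})$. Since $I-\Pi$ has rank at most $r$, the matrix $F_+^{1/2}\Pi F_+^{1/2}\preceq F_+$ has trace at least $1-\alpha'$. Scale it down to a matrix $F_+'$ of trace exactly $1-\alpha'$. Its range lies in both $\ker(U^TD^{-1})$ and the range of $F_+$. In the same way, construct $0\preceq F_-'\preceq F_-$ with trace $1-\beta'$ and range in $\ker V^T$.

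Second, let $u$ and $v$ be the diagonals of $F_+'$ and $F_-'$. From (3),
$$\sum_i\frac{u_i}{D_{ii}}\le K\operatorname{tr}(B^{-1}F_+')\le\frac{K(1-\alpha')}b,\qquad \sum_iv_iD_{ii}\le\operatorname{tr}(BF_-')\le a(1-\beta').$$
The Cauchy–Schwarz inequality removes the unknown $D$:
$$\Big(\sum_i\sqrt{u_iv_i}\Big)^2\le K\frac ab(1-\alpha')(1-\beta').$$

Lastly, $u$ and $v$ arise from the diagonals of $F_+$ and $F_-$ by deleting masses $\alpha'$ and $\beta'$. Thus
$$\sum_i\sqrt{u_iv_i}\ge\sum_i\min(u_i,v_i)\ge w-\alpha'-\beta'.$$
Let $K$ decrease to $\kappa_{r,s}$. □

Only the ranks of $U$ and $V$ enter this proof. Their sizes and their alignment with the coordinate axes play no role.

### C. The Criterion and Its Approximation Ratio

We replace each of the two eigenvalues in Proposition 1 by a geometric mean:
$$c(x)=\frac1{k+1}\sum_{i=1}^{k+1}\log\lambda_i(B_x)+\frac1{l+1}\sum_{i=1}^{l+1}\log\lambda_i(B_x^{-1}).\tag{4}$$

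*Proposition 3:* Criterion (4) is convex and attains its minimum. Every minimizer satisfies
$$\lambda_{k+1}(B_x)/\lambda_{n-l}(B_x)\le\Gamma\kappa_{r,s}$$
simultaneously for all $r,s$ with $\gamma>0$. For $s=l=0$, the ratio is $\Gamma=(k+1)/(k+1-r)$.

*Proof:* The matrices $B_x$ and $C_x=H^{1/2}e^XH^{1/2}$ have the same eigenvalues. By interlacing,
$$\sum_{i=1}^m\log\lambda_i(B_x)=\max_{W^TW=I_m}\log\det(W^TC_xW).\tag{5}$$
The maximizers $W$ span invariant subspaces for the $m$ largest eigenvalues. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $x$. Thus (5) is convex. The second term of (4) has the same form, with $(H^{-1},-x)$ in place of $(H,x)$.

Since $k+l<n$, we have
$$nc(x)\ge\log\frac{\lambda_1(B_x)}{\lambda_n(B_x)}\ge\log\frac{\max_ie^{x_i}H_{ii}}{\min_ie^{x_i}H_{ii}}.$$
Also, adding a constant to all entries of $x$ leaves $c$ unchanged. Hence the minimum is attained.

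The gradient of the function under the maximum in (5) is the diagonal of the orthogonal projector onto the range of $e^{X/2}H^{1/2}W$. For a maximizer $W$, this range is an invariant subspace of $B_x$ for its $m$ largest eigenvalues. By Danskin's theorem, the subgradients of (5) are the diagonals of convex combinations of these projectors.

Therefore $0\in\partial c(x)$ provides matrices $F_\pm\succeq0$ of trace one with equal diagonals. They satisfy $\|F_+\|\le1/(k+1)$ and $\|F_-\|\le1/(l+1)$. Apply Proposition 2 with $b=\lambda_{k+1}(B_x)$, $a=\lambda_{n-l}(B_x)$ and $w=1$. □

The guarantee transfers to sampled data because $\log\kappa$ obeys the triangle inequality. With $O(n/\epsilon^2)$ Gaussian samples, the sample covariance $\hat H$ satisfies $\kappa(H,\hat H)\le e^\epsilon$ with high probability. Fitting $\hat H$ then loses only a factor $e^{2\epsilon}$, whether or not the data follow a factor model.

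## III. Fittings with Matrix-Vector Products

Now suppose that we can only multiply vectors by $H$, and that we know $\Lambda\ge2$ with $\Lambda^{-1}I\preceq H\preceq\Lambda I$. Let $\epsilon,\delta\in(0,1)$. From here on, $\tilde O$ hides a fixed polynomial in $\log(n\Lambda/\delta)$, $1/\epsilon$ and $1/\gamma$.

*Proposition 4:* Given $r,s,k,l$ with $\gamma>0$, a randomized method returns, with probability at least $1-\delta$, the factors of a $P\in\mathcal M_{k,l}$ with
$$\kappa(H,P)\le e^\epsilon\,\Gamma\kappa_{r,s}.$$
On this event it uses $\tilde O\big(k+(l+1)\sqrt{\kappa_{r,s}}\big)$ products. It does not need to know $\kappa_{r,s}$. If $H$ is given explicitly, the same guarantee is obtained deterministically in time polynomial in $n$, $\log\Lambda$ and $1/\epsilon$.

The rest of this section proves the proposition. Evaluating (4) at a poor starting point would be expensive, so we work with a fixed spectral window.

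### A. A Smoothed Criterion

Fix a trial value $K\ge1$ and a sufficiently large absolute constant $C_0$. Put
$$\tau=\frac1K,\quad\nu=\frac{\epsilon\gamma}{100},\quad R=1+\log(8n\Lambda K),\quad p=\Big\lceil\frac{C_0}\nu\Big(R+\log\frac1{\nu\delta}\Big)\Big\rceil,\quad\eta=\frac\nu{4p}.$$
In particular, $ne^{-p\nu}\le\nu/4$. We keep $x$ in the cube $[-R,R]^n$, where $B=B_x$ has its spectrum in $[e^{-2R},e^{2R}]$. Define
$$\sigma(\lambda)=\frac{\lambda^p}{1+\lambda^p},\qquad\phi=\sigma^2,\qquad f(\lambda)=\int_0^\lambda\phi(z)\frac{dz}z.$$
For $l+1\le m\le2n$, let
$$\Phi_m(x)=\frac{\operatorname{tr}f(B)}{k+1}+\frac{\operatorname{tr}f(\tau B^{-1})}m,\qquad G_+=\frac{\phi(B)}{k+1},\qquad G_-=\frac{\phi(\tau B^{-1})}m.$$
The gradient of $\Phi_m$ is $g=\operatorname{diag}(G_+-G_-)$. The traces $t_\pm=\operatorname{tr}G_\pm$ are smoothed, normalized counts of the eigenvalues above $1$ and below $\tau$. Write $t=\max(t_+,t_-)$.

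*Proposition 5:* The following hold at every point of the cube.

(a) If $K\ge e^{\epsilon/2}\Gamma\kappa_{r,s}$ and $t\ge1-4\nu$, then $\|g\|_1\ge4\nu t$.

(b) If $\|\Delta\|_\infty\le\eta$, then $\Phi_m(x+\Delta)\le\Phi_m(x)+g^T\Delta+\eta\nu t$.

(c) The point $x-\eta\operatorname{sign}(g)$ lies in the cube.

(d) $\Phi_m(x)\le3R(t_++t_-)$.

*Proof:* (a) Suppose that $\|g\|_1<4\nu t$. Then $t_+$, $t_-$ and $\sum_i\min\{(G_+)_{ii},(G_-)_{ii}\}$ are all at least $(1-4\nu)t$.

Delete from $G_+$ its part on the eigenvalues of $B$ below $e^{-\nu}$. Delete from $G_-$ its part on those above $\tau e^\nu$. Each deletion removes a trace of at most $ne^{-2p\nu}\le\nu t$. The remaining traces lie in $[(1-5\nu)t,t]$, so they are at least $1-9\nu$.

Normalize the remaining matrices to trace one. Proposition 2 applies with
$$w\ge1-6\nu,\qquad\alpha'=\frac\alpha{1-9\nu},\qquad\beta'=\frac\beta{1-9\nu}.$$
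Since $\alpha'+\beta'\le\alpha+\beta+10\nu$, it gives
$$K\le e^{2\nu}\frac{(1-\alpha)(1-\beta)}{(\gamma-16\nu)^2}\kappa_{r,s}=\frac{e^{2\nu}\,\Gamma\kappa_{r,s}}{(1-0.16\epsilon)^2}<e^{\epsilon/2}\Gamma\kappa_{r,s},$$
a contradiction.

(b) Let $E$ be the diagonal matrix with diagonal $\Delta$. Along the direction $\Delta$ we have $\dot B=(EB+BE)/2$. The first derivative of $\operatorname{tr}f(B)$ is $\operatorname{tr}(E\phi(B))$. In an eigenbasis of $B$, the second derivative is
$$\sum_{i,j}E_{ij}^2\,\frac{\lambda_i+\lambda_j}2\,\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j},\tag{6}$$
with the usual limit for equal eigenvalues.

The function $\log\phi$ is $2p$-Lipschitz in $\log\lambda$. Since $\tanh(2pz)\le2p\tanh z$ for $z\ge0$,
$$\frac{|\phi(\lambda_i)-\phi(\lambda_j)|}{\phi(\lambda_i)+\phi(\lambda_j)}\le2p\,\frac{|\lambda_i-\lambda_j|}{\lambda_i+\lambda_j}.$$
Thus (6) is at most $2p\operatorname{tr}(E^2\phi(B))$. The same bound holds for $\tau B^{-1}$.

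Along the step each $\log\lambda_i$ moves by at most $\eta$, so $t_\pm$ grow by a factor of at most $e^{2p\eta}$. The Taylor remainder is therefore at most $2p\eta^2te^{2p\eta}\le\eta\nu t$.

(c) We have $1-2/\lambda\le\phi(\lambda)\le\lambda$. If $x_i\ge R-1$, then $(B^{-1})_{ii}\le1/(8n)$. Hence $(G_+)_{ii}\ge3/(4n)$ and $(G_-)_{ii}\le1/(8n)$, so $g_i>0$.

If $x_i\le-R+1$, then $B_{ii}\le\tau/(8n)$. Hence $(G_+)_{ii}\le1/(8n)$ and $(G_-)_{ii}\ge3/(8n)$, so $g_i<0$. Every coordinate near a face thus moves inward.

(d) For $z\le\lambda\le1$ we have $\phi(z)\le(z/\lambda)^p\phi(\lambda)$, so $f(\lambda)\le\phi(\lambda)$. For $1\le\lambda\le e^{2R}$, monotonicity of $\phi$ then gives $f(\lambda)\le(1+2R)\phi(\lambda)$. □

### B. The Update Rule

A run starts at $x=(-R,\dots,-R)$. It has phases $m=2^j(l+1)$ for $j=\lceil\log_2(n/(l+1))\rceil,\dots,1,0$. Each phase continues from the previous point and repeats the following steps.

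1. Compute estimates $\hat u_\pm$ with
$$\|\hat u_\pm-\operatorname{diag}G_\pm\|_1\le\tfrac\nu4\max(t,1).\tag{7}$$
2. End the phase if $\|\hat u_+\|_1$ and $\|\hat u_-\|_1$ are both at most $1-2\nu$.
3. Otherwise, replace $x$ by $x-\eta\operatorname{sign}(\hat u_+-\hat u_-)$, clipped to the cube.

For step 1, average the entrywise squares of $\sigma(B)y/\sqrt{k+1}$ and of $\sigma(\tau B^{-1})y/\sqrt m$ over $\tilde O(1)$ fresh standard Gaussian vectors $y$. Each entry is Gaussian with variance $(G_\pm)_{ii}$. Chi-square concentration therefore gives a relative error of at most $\nu/8$ in every entry, with high probability.

We apply the two filters by Proposition 9 of the Appendix, with $M=\lceil36R(k+1)\rceil$ and with enough accuracy for (7). A step then costs $\tilde O(k+\sqrt K)$ products. The run is abandoned if that procedure aborts, or if a phase makes more than $18R/(\eta\nu)$ updates. Thus every run costs $\tilde O(k+\sqrt K)$ products.

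We try $K=1,e^{\epsilon/8},e^{2\epsilon/8},\dots$ until a run finishes. As $\kappa_{r,s}\le\Lambda^2$, values up to $e\Gamma\Lambda^2$ will suffice. There are $\tilde O(1)$ steps in all, so a union bound lets us assume that every randomized subroutine succeeds.

*A finished run is correct.* By (7), a phase ends only when $t\le1-\nu$. Also, $\phi(e^\nu)>1-\nu$. After the last phase, where $m=l+1$, we therefore have
$$\lambda_{k+1}(B)\le b:=e^\nu,\qquad\lambda_{n-l}(B)\ge a:=\tau e^{-\nu}.\tag{8}$$

*A run with $K\ge e^{\epsilon/2}\Gamma\kappa_{r,s}$ finishes.* Whenever an update is made, (7) gives $t\ge1-4\nu$. The vector $\hat g=\hat u_+-\hat u_-$ then satisfies $\|\hat g-g\|_1\le\nu t$.

The update $\Delta$ minimizes $\hat g^T\Delta$ among the steps with $\|\Delta\|_\infty\le\eta$ that stay in the cube. By Proposition 5(c) and (a),
$$g^T\Delta\le-\eta\|g\|_1+2\eta\|\hat g-g\|_1\le-2\eta\nu t.$$
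By Proposition 5(b), $\Phi_m$ decreases by at least $\eta\nu/2$.

The first phase starts with $t_\pm\le1$. Every later phase starts with $t_+\le1$ and $t_-\le2$. By Proposition 5(d), we thus have $0\le\Phi_m\le9R$ throughout, and the limit on updates is respected. Since $f(3)>1/4$, at most $36R(k+1)$ eigenvalues of $B$ exceed $3$ at any step. Hence the filters do not abort.

It follows that the first finished run has $K\le e^{5\epsilon/8}\Gamma\kappa_{r,s}$.

### C. Extracting the Low-Rank Part

With $a,b$ from (8), define
$$h_+(\lambda)=(\lambda/b-1)\,\sigma(e^{-\nu}\lambda/b),\qquad h_-(\lambda)=(1-\lambda/a)\,\sigma(e^{-\nu}a/\lambda).$$
Let $\bar h_\pm=\max(h_\pm,0)$ and $\psi=1+\bar h_+-\bar h_-$. By (8), the matrices $\bar h_+(B)$ and $\bar h_-(B)$ are positive semidefinite, with ranks at most $k$ and $l$.

We claim that $\lambda/\psi(\lambda)\in[ae^{-2\nu},be^{2\nu}]$.

- On $[a,b]$ we have $\psi=1$.
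- For $\lambda>b$ we have $1\le\psi\le\lambda/b$. If $\lambda\ge be^{2\nu}$, we also have $\psi\ge\sigma(e^\nu)\lambda/b\ge e^{-\nu}\lambda/b$.
- For $\lambda<a$ we have $\lambda/a\le\psi\le1$. If $\lambda\le ae^{-2\nu}$, we also have $\psi\le\lambda/a+(e^\nu\lambda/a)^p\le e^\nu\lambda/a$.

This proves the claim. Hence $\kappa(B,\psi(B))\le e^{6\nu}K$, and $\psi(B)\succeq e^{-2R}I$.

Next, $\|h_\pm(B)-\bar h_\pm(B)\|\le e^{2R-p\nu}$. After a setup of $\tilde O(k+1)$ products, Proposition 9 applies $h_+(B)$ with $\tilde O(1)$ products and $h_-(B)$ with $\tilde O(\sqrt K)$ products. For $C_0$ large enough, Proposition 10 then returns positive semidefinite matrices $E_\pm$, of ranks at most $k$ and $l$, with
$$\|E_\pm-\bar h_\pm(B)\|\le\nu e^{-2R}/4.$$
This costs $\tilde O(k+1+l\sqrt K)$ products. We output
$$P=e^{-X/2}(I+E_+-E_-)e^{-X/2}.$$
The middle factor lies between $(1-\nu/2)\psi(B)$ and $(1+\nu/2)\psi(B)$. Hence $P\in\mathcal M_{k,l}$ and
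$$\kappa(H,P)\le e^{8\nu}K\le e^\epsilon\Gamma\kappa_{r,s}.$$

If $H$ is explicit, we compute $G_\pm$ and $\psi(B)$ directly. The number of steps is polynomial because $1/\gamma\le(k+1)(l+1)$. This completes the proof of Proposition 4. □

## IV. Lower Bounds

### A. A Family of Hard Matrices

Let $Z^TW=0$ and $L\ge1$, and put
$$H=(I+LZZ^T)(I+LWW^T)^{-1}.$$
The ranges of $Z$ and $W$ are orthogonal, so $H\succ0$ and
$$LZZ^T\preceq H\preceq I+LZZ^T,\qquad LWW^T\preceq H^{-1}\preceq I+LWW^T.$$
Writing $D=e^X$, we obtain
$$0\le\lambda_i(B_x)-L\lambda_i(Z^TDZ)\le\|D\|,\qquad0\le\lambda_i(B_x^{-1})-L\lambda_i(W^TD^{-1}W)\le\|D^{-1}\|.\tag{9}$$

### B. Factor Models

*Proposition 6:* Fix constants $\theta,A\ge1$. Given a rational $H$ and an integer $r$, consider the task of finding $P\in\mathcal M_{\lfloor\theta r\rfloor,0}$ with $\kappa(H,P)\le A\kappa_{r,0}$. It is NP-hard in each of the following cases:

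(a) $\theta>1$ and $A<\theta/(\theta-1)$, assuming UGC;

(b) $A<1+1/(\lfloor\theta\rfloor+1)$;

(c) $\theta=1$ and $A$ is arbitrary.

*Proof:* First, we encode a $q$-uniform hypergraph on $N$ vertices. Let $M$ be the least power of four exceeding its number of edges. Choose distinct rows $h_0$ and $h_e$, one for each edge $e$, of an orthogonal Hadamard matrix of order $M$. Their entries are $\pm M^{-1/2}$.

In $\mathbb R^N\otimes\mathbb R^M$, let $Z$ have the column $\mathbf 1_{\{v\}}\otimes h_0$ for each vertex $v$. Let $W$ have the column $\mathbf 1_e\otimes h_e$ for each edge $e$. Then $Z^TW=0$. Let $r,k<N$.

Suppose that deleting at most $r$ vertices leaves at most $j$ vertices in every edge. Set $D$ to $\sqrt L$ on the blocks of the deleted vertices and to $1$ elsewhere. Both Gram matrices in (9) are then diagonal. Proposition 1 gives
$$\kappa_{r,0}\le(L+\sqrt L)(jL+q\sqrt L+1).\tag{10}$$

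Suppose instead that no set of $k$ vertices meets every edge. For any positive diagonal $D$, let $d_v$ be its mean on the block of $v$. The matrix $Z^TDZ$ is diagonal with entries $d_v$. Let $d$ be the $(k+1)$st largest of them.

The $N-k$ vertices with the smallest $d_v$ contain an edge $e$. By Jensen's inequality,
$$(W^TD^{-1}W)_{ee}\ge\sum_{v\in e}1/d_v\ge q/d.$$
From (9), $\lambda_{k+1}(B_x)\ge Ld$ and $\lambda_1(B_x^{-1})\ge Lq/d$. Thus
$$\kappa_{k,0}\ge qL^2.\tag{11}$$

If $A<q/j$ and $L$ is a large constant, a method of ratio $A$ distinguishes (10) from (11). It remains to choose the hypergraphs.

(a) Assuming UGC, the following two cases are NP-hard to distinguish for all $q\ge2$ and $\zeta>0$ [13].

- There are disjoint sets $V_1,\dots,V_q$, each of size at least $(1-\zeta)N/q$, and every edge has at most one vertex in each $V_i$.
- Every vertex cover has size at least $(1-\zeta)N$.

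Choose integers with $1-1/\theta<j/q<1/A$, and let $r=\lfloor(1-j(1-\zeta)/q)N\rfloor$. In the first case, keeping only $V_1\cup\dots\cup V_j$ gives (10). For small $\zeta$ we have $\theta r<(1-\zeta)N$, so the second case gives (11) with $k=\lfloor\theta r\rfloor$.

(b) For $q\ge3$ and $\theta<q-1$, it is NP-hard to distinguish $q$-uniform hypergraphs with a vertex cover of size $r$ from those with none of size at most $\theta r$ [14]. Take $q=\lfloor\theta\rfloor+2$ and $j=q-1$.

(c) For every $\zeta>0$, it is NP-hard to distinguish graphs with independence number at least $N^{1-\zeta}$ from those with independence number at most $N^\zeta$ [15]. Take an integer $q>A$ and $\zeta=1/(2q)$. Let the hyperedges be the $q$-cliques, and let $k=r=N-\lceil N^{1-\zeta}\rceil$.

The first case gives (10) with $j=1$. In the second case, the Erdős–Szekeres bound shows that any $(N^\zeta+1)^{q-1}$ vertices contain a $q$-clique. This number is below $N-k$ for large $N$, so (11) holds. □

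Part (a) matches the ratio of Proposition 3. Part (b) shows, without UGC, that rank $\Omega(r/\epsilon)$ is needed for the ratio $1+\epsilon$ unless P = NP.

### C. Corrections of Both Signs

*Proposition 7:* Fix $\alpha_0,\beta_0\in(0,1)$ with $\alpha_0+\beta_0>1$. Assuming SSEH, it is NP-hard to find $P\in\mathcal M_{\lfloor r/\alpha_0\rfloor,\lfloor s/\beta_0\rfloor}$ with $\kappa(H,P)\le2^n\kappa_{r,s}$.

*Proof:* Consider bipartite graphs with sides of equal size. By the biclique hardness theorem of [16], applied to the bipartite complement, SSEH makes the following cases NP-hard to distinguish for every $\zeta>0$.

- Some left set $S_0$ and right set $T_0$, both of density at least $1/2-\zeta$, have no edge between them.
- Every left set and right set of densities at least $\zeta$ are joined by an edge.

First, we adjust the densities. Choose $\mu=i/2^m$ with $1-\alpha_0<\mu<\beta_0$, and an upward closed set $\mathcal A\subset\{0,1\}^m$ with $i$ elements. Pass to the graph on $m$-tuples, in which two tuples are adjacent if they are adjacent in every coordinate. Let $N$ be the size of each of its sides.

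In the first case, shrink $S_0$ and $T_0$ so that their densities are within $\zeta$ of $1/2$. Let $S$ contain the left tuples whose pattern of membership in $S_0$ lies in $\mathcal A$. Let $T$ contain the right tuples whose pattern of nonmembership in $T_0$ lies outside $\mathcal A$. Along an edge, the first pattern is coordinatewise at most the second. Hence no edge joins $S$ and $T$. Their densities are at least $\mu-m\zeta$ and $1-\mu-m\zeta$.

In the second case, any two sets of densities at least $m\zeta$ are joined by an edge. Indeed, for each set, the first coordinates whose fibers have density at least $(m-1)\zeta$ form a set of density at least $\zeta$. Choose an edge between these two sets, and apply induction to the fibers.

Put $r=\lfloor(1-\mu+m\zeta)N\rfloor$ and $s=\lfloor(\mu+m\zeta)N\rfloor$. For small $\zeta$, the output ranks $k,l$ are at most $(1-m\zeta)N$.

Second, we build $H$. Use two coordinates for each edge, and add $2N$ unused coordinates so that $k+l<n$. A left vertex gives a column of $Z$ equal to $(1,1)$ on its incident edges and zero elsewhere. A right vertex gives a column of $W$ in the same way, with $(1,-1)$. Then $Z^TW=0$, and both Gram matrices in (9) are diagonal for every $D$.

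In the first case, set $D=L^{-1/2}$ on the edges at $S$ and $D=L^{1/2}$ elsewhere. Then (9) gives $\kappa_{r,s}\le(2N+1)^2L$.

In the second case, fix any $D$. Discard the $k$ left vertices and the $l$ right vertices with the largest Gram entries. Two remaining vertices share an edge, so the product of their Gram entries is at least one. Thus $\kappa_{k,l}\ge L^2$. The choice $L=10N^22^n$ has polynomial bit length and separates the two cases. □

### D. The Number of Products

*Proposition 8:* For every $A\ge1$ there is an $s_0$ with the following property. Suppose that a randomized method returns, with probability $2/3$, a matrix $P\succ0$ of any form with $\kappa(H,P)\le A\kappa_{r,s}$. In sufficiently large dimension, its worst-case number of products is

- $\Omega(r)$ on inputs with $\kappa_{r,s}=1$, if $r\ge s_0$;
- $\Omega(s\sqrt K)$ on inputs with $\kappa_{r,s}\le K$, if $s,K\ge s_0$.

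*Proof:* Let $H=GG^T\oplus\lambda_0I$, where $G$ is an $N\times N$ standard Gaussian matrix. Restricting $H$ and $P$ to the first block cannot increase $\kappa$, so we consider that block. Suppose that the method makes $T\le N/2$ queries, which we may take to be orthonormal.

We use the conditional Wishart lemma of [17]. It states that, in a basis determined by the transcript, the Schur complement $\tilde H$ of the queried block is independent of the transcript. Its law is that of $\tilde G\tilde G^T$, with $\tilde G$ a square standard Gaussian matrix of order $N-T$.

Let $\tilde P$ be the corresponding Schur complement of $P$. Schur complements preserve the semidefinite order, so $\kappa(H,P)\ge\kappa(\tilde H,\tilde P)$. If $u$ and $v$ are the bottom and top unit eigenvectors of $\tilde H$, then
$$\kappa(\tilde H,\tilde P)\ge\kappa(\tilde H,I)\,\frac{u^T\tilde Pu}{v^T\tilde Pv}.$$
By rotation invariance, the last quotient is at least one with probability at least $1/2$. For an absolute $c>0$ and large $N$, we have $\kappa(\tilde H,I)\ge cN^2$ with probability $0.99$ [18]. Thus $\kappa(H,P)\ge cN^2$ with probability at least $0.49$.

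For the first claim, take $N=r$ and $\lambda_0=c'/N$ with $c'$ small. With probability $0.99$ we have $GG^T\succeq\lambda_0I$ [18], and then $\kappa_{r,s}=1$.

For the second claim, take $\lambda_0=N$. With probability $0.98$, we have $\|G\|=O(\sqrt N)$, and the first $N-s$ columns of $G$ have least singular value $\Omega(s/\sqrt N)$ [19]. Proposition 1 then gives $\kappa_{r,s}\le CN^2/s^2$ for an absolute $C$. Take $N=\lfloor s\sqrt{K/C}\rfloor$.

In both cases, $A\kappa_{r,s}<cN^2$ on the stated event if $s_0$ is large. The method therefore fails with probability greater than $1/3$ on some admissible input. □

## V. Conclusion

Criterion (4) gives a factor model of rank $k$ within a ratio $(k+1)/(k+1-r)$ of the best one of rank $r$, for every positive definite matrix. Under UGC, no polynomial time method has a better trade-off at any constant $k/r>1$. For corrections of both signs, the line $\alpha+\beta=1$ separates bounded from exponential ratios under SSEH. The terms $r$ and $s\sqrt{\kappa_{r,s}}$ in the number of products are both necessary.

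Two questions remain open. For $k=r$, the best polynomial time ratio is unbounded unless P = NP and is at most about $r+1$, but we have not determined its growth. For $\alpha,\beta>0$ with $\alpha+\beta<1$, we have not shown that the value $\Gamma$ is optimal.

## Appendix: Implementation Details

### A. Applying the Spectral Filters

In the next proposition, $\tilde O$ also hides a polynomial in $\log(1/(\mu\xi\delta'))$.

*Proposition 9:* Let $e^{-2R}I\preceq B\preceq e^{2R}I$ and $M\ge1$. There is a procedure with a setup of $\tilde O(M)$ products and the following behavior. Given $0<\mu\le2$ and a vector $y$, it uses $\tilde O(\mu^{-1/2})$ products. It either aborts, or returns $\sigma(\mu B^{-1})y$ and $\sigma(B/\mu)y$ with errors at most $\xi\|y\|$. If at most $M$ eigenvalues of $B$ exceed $3$, then with probability $1-\delta'$ it never aborts.

*Proof:* First, we build a Nyström preconditioner as in [8]. If $M\ge n$, read $B$ and let $\hat B=B$. Otherwise, draw a Gaussian $\Omega\in\mathbb R^{n\times M}$ and set
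$$Y=B^j\Omega,\qquad\hat B=BY(Y^TBY)^{-1}Y^TB.$$
Then $B-\hat B=B^{1/2}(I-\Pi)B^{1/2}\succeq0$, where $\Pi$ projects onto the range of $B^{j+1/2}\Omega$. The power iteration bound [20, Theorems 9.1 and 9.2] gives
$$\|B-\hat B\|\le\big(1+\|\Omega_2\Omega_1^{-1}\|^2\big)^{1/(2j+1)}\lambda_{M+1}(B).$$
Here $\Omega_1$ and $\Omega_2$ are the top $M$ rows and the remaining rows of $\Omega$ in an eigenbasis of $B$. With probability $1-\delta'$, the norm in parentheses is polynomial in $n/\delta'$.

Under the eigenvalue assumption, $j=O(\log(n/\delta'))$ thus gives $\hat B\preceq B\preceq\hat B+6I$. Consequently,
$$\tfrac\mu2(\hat B+I)\preceq B+\mu I\preceq8(\hat B+I).$$
Preconditioned conjugate gradients now apply $S=\mu(B+\mu I)^{-1}$ in $\tilde O(\mu^{-1/2})$ products. For a computed solution $z$ of $(B+\mu I)z=y$, we have
$$\|\mu z-Sy\|\le\|y-(B+\mu I)z\|.$$
We abort if this residual is too large. Any returned answer is then accurate, even when the eigenvalue assumption fails.

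Second, partial fractions give
$$\sigma(\mu B^{-1})=\big(I+(B/\mu)^p\big)^{-1}=-\frac1p\sum_{\omega^p=-1}\omega N_\omega^{-1}S,\qquad N_\omega=I-(1+\omega)S.$$
The singular values of $N_\omega$ are $|\lambda-\mu\omega|/(\lambda+\mu)$, where $\lambda$ ranges over the eigenvalues of $B$. They lie in $[\sin(\pi/(2p)),1]\subset[1/p,1]$.

The iteration $z\leftarrow z+N_\omega^*(Sy-N_\omega z)$ therefore contracts to $N_\omega^{-1}Sy$ at the rate $1-p^{-2}$. The accumulated error is at most $p^2$ times the largest error of one iteration. A product with a complex vector costs two real products. Finally, $\sigma(B/\mu)=I-\sigma(\mu B^{-1})$. □

### B. Recovering a Low-Rank Matrix from Inexact Products

The following is the randomized range finder of [20], with the errors in the products made explicit.

*Proposition 10:* Let $E\succeq0$ have rank at most $k$, and suppose that $Ey$ can be computed with error at most $\xi\|y\|$. With probability $1-\delta'$, we can use $2k$ such products to find $\hat E\succeq0$ of rank at most $k$ with $\|\hat E-E\|\le\xi\,\mathrm{poly}(n/\delta')$.

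*Proof:* Draw a Gaussian $\Omega\in\mathbb R^{n\times k}$. Let $Q$ be an orthonormal basis for the range of the computed value of $E\Omega$. Let $W\in\mathbb R^{n\times k}$ have orthonormal columns whose span contains the range of $E$. Since $E=E\Omega(W^T\Omega)^{-1}W^T$,
$$\|(I-QQ^T)E\|\le\xi\|\Omega\|_F\,\|(W^T\Omega)^{-1}\|\le\xi\,\mathrm{poly}(n/\delta')$$
with the stated probability. By symmetry, $QQ^TEQQ^T$ is within twice this distance of $E$.

Compute $Q^TEQ$ with $k$ further products, symmetrize it, and set its negative eigenvalues to zero. The result $C$ is within $2\sqrt k\,\xi$ of $Q^TEQ$. Return $\hat E=QCQ^T$. □
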